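# The Cost of Conditioning on a Sufficient Statistic with Clustered Data in Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmeasured cluster-specific confounder can be removed by conditioning on a sufficient statistic, as in inverse conditional probability weighting (ICPW). We determine how far this method can be improved for two estimands: the mean outcome at level zero of a Poisson treatment, and a point on a Hölder dose–response curve for a Gaussian treatment. The cluster size is fixed, outcomes are bounded, and the latent propensity score obeys a polynomial-type tail bound with known index. We find the minimax rate up to constants. Its exponent is given by a ratio of two inverse hyperbolic tangents, and an explicit weighting estimator attains it. Below a sharp overlap threshold, this rate is polynomially faster than the minimax rate under ignorability given the sufficient statistic. An example with a bounded confounder shows that conditioning can lose almost the entire exponent.

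## 1 Introduction

Siblings in a family and patients in a clinic share characteristics that affect both treatment and outcome, and these characteristics often go unrecorded. Small clusters do not allow them to be estimated consistently. He (2018) deals with this in two steps. First, ignorability given the confounder is replaced by ignorability given a sufficient statistic for it. Second, each unit is weighted by the inverse of its treatment probability given that statistic. The asymptotic theory of the resulting ICPW estimator assumes a bounded confounder and a finite variance.

The variance can be infinite even for a normal random intercept. We ask what the best possible rate is in that case, and whether the first step has already given some of it away.

Conditional propensity scores go back to Rosenbaum (1987) and, for clusters, to Skinner and D'Arrigo (2011). Adjustment for a cluster-level statistic also underlies Altonji and Matzkin (2005), Liu et al. (2021), Arkhangelsky and Imbens (2024) and Ben-Michael et al. (2026). When the adjustment variable is observed, the effects of weak overlap and trimming are well understood (Khan and Tamer, 2010; Ma and Wang, 2020). An unbiased weight built from the treatments of the other units is a treatment bridge function in the sense of Cui et al. (2024). We are mainly concerned with the case where this function is not square integrable.

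Approximately unbiased functions have been used for average effects in panels by Davezies et al. (2021) and Beyhum et al. (2026). The closest work in technique is Polyanskiy and Wu (2021). They use Hermite and Laguerre expansions of the posterior mean operator under conjugate priors to bound empirical Bayes regret, and we borrow this device. Matching a linear estimator with a two-point lower bound follows Donoho and Liu (1991). To our knowledge, neither the rates below nor the gap between the two forms of ignorability has been obtained before.

One case illustrates the results. Take Gaussian doses in clusters of size $n$, with a normal random intercept, intraclass correlation $1/2$, and the mean dose as the target. Let $M$ be the order of the number of observations near that dose. Up to factors $M^{o(1)}$, the best error is $M^{-\gamma}$ under ignorability given the confounder and $M^{-\gamma^*}$ under ignorability given the sufficient statistic, where
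$$
\gamma=\frac12-\frac{\operatorname{artanh}(n^{-3/2})}{2\operatorname{artanh}(n^{-1/2})}\;>\;\gamma^*=\frac12-\frac1{2n}.
$$

Section 2 states the models and Section 3 constructs the estimator. Section 4 gives the minimax rates, Section 5 gives the example with a bounded confounder, and Section 6 discusses limitations. All proofs appear in the Supplementary Materials.

## 2 Basic Setup

### 2.1 Clustered Data Structure and Estimand

There are $m$ clusters of fixed size $n\ge2$. Unit $j$ of cluster $i$ has covariates $X_{ij}$ in a compact set $\mathcal X$, a treatment $A_{ij}$ and potential outcomes $Y_{ij}(a)$. Cluster-level vectors are written $\boldsymbol X_i$, $\boldsymbol A_i$ and $\boldsymbol Y_i(a)$. The confounder $U_i\in\mathbb R$ is unobserved. Put
$$\theta(a)=\frac1n\sum_{j=1}^nE\{Y_{ij}(a)\}.$$
The estimand is $\theta(0)$. For a count, this is the mean outcome when exposure is removed. For a dose, any target can be moved to zero by shifting $U_i$.

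### 2.2 Assumptions and Treatment Models

**Assumption 1 (Sampling and Consistency).** The clusters are independent and identically distributed, $Y_{ij}=Y_{ij}(A_{ij})$, and $|Y_{ij}(a)|\le1$.

**Assumption 2 (Treatment Model).** Given $(\boldsymbol X_i,U_i)$, the treatments are mutually independent and follow one of
$$\text{(P)}\quad A_{ij}\sim\text{Poisson}\{\exp(X_{ij}^T\beta+U_i)\},\qquad\text{(G)}\quad A_{ij}\sim\mathcal N(X_{ij}^T\beta+U_i,\sigma^2).$$
In (G), $\theta(\cdot)$ lies in a fixed Hölder ball of order $\alpha>0$.

As in Kennedy et al. (2017), the smoothness is placed on the population curve. Let $\Delta=\max_{x,x'\in\mathcal X}(x-x')^T\beta$ and fix $\kappa>0$. The following notation lets us treat both models together.

| | (P) | (G) |
|---|---|---|
| $d$ | $1$ | $1/2$ |
| $Z_{ij}$ | $\exp(X_{ij}^T\beta+U_i)$ | $(X_{ij}^T\beta+U_i)^2/(2\sigma^2)$ |
| $\eta$ | $1+(n-1)e^{-\Delta}$ | $n$ |
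| $D^2$ | $(\kappa+1)(\kappa+\eta)$ | $(\kappa+1)(\kappa+n)^2/(\kappa+2n-1)$ |

The propensity score at level zero is proportional to $e^{-Z_{ij}}$, and $\eta$ is an effective cluster size. Note that $D>\kappa+1$. Let $G_0$ be the gamma law with shape $d$ and rate $\kappa$.

**Assumption 3 (Weak Positivity).** For a fixed $C_0\ge1$, $P(Z_{ij}\ge x)\le C_0\,G_0[x,\infty)$ for all $j$ and $x\ge0$.

In (P), this says that the propensity score falls below $t$ with probability at most $C_0t^\kappa$. In (G), the boundary case is $X_{ij}^T\beta+U_i\sim\mathcal N(0,\sigma^2/\kappa)$. Without covariates, this corresponds to intraclass correlation $1/(\kappa+1)$.

**Assumption 4 (Cluster-level Ignorability).** $\{\boldsymbol Y_i(a)\}_a\perp\!\!\!\perp\boldsymbol A_i\mid\boldsymbol X_i,U_i$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4, with $\beta$ and $\sigma$ fixed. The dependence of $U_i$ on covariates and outcomes is otherwise unrestricted.

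### 2.3 Assumption Conditional on the Sufficient Statistic

The total $T_i=\sum_jA_{ij}$ is sufficient for $U_i$. By Theorem 2 of He (2018), Assumption 4 implies the following.

**Assumption 4\*.** $\{\boldsymbol Y_i(a)\}_a\perp\!\!\!\perp\boldsymbol A_i\mid\boldsymbol X_i,T_i$.

Let $\mathcal P^*\supset\mathcal P$ be the class defined by Assumptions 1–3 and 4\*. Write $\pi^*_{ij}(a)$ for the mass function or density of $A_{ij}$ given $(\boldsymbol X_i,T_i)$. The ICPW weight is $1/\pi^*_{ij}$. In contrast to the logistic model, $\pi^*_{ij}(0)$ is always positive, so no cluster has to be discarded.

We write $\mathcal R_m(\cdot)$ for the minimax root mean squared error for $\theta(0)$ over a class. Positive constants $c,C$ depend only on the class and on the kernel chosen below.

## 3 Proposed Methodology

### 3.1 Series Weighting Estimator

Put $N=\eta-1$ and
$$
q=\frac{D-\kappa}{D+\kappa},\qquad r=\Big(\frac{D-\kappa-1}{D+\kappa+1}\Big)^{1/2},\qquad
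\gamma=\frac{\log q}{2\log r}=\frac{\operatorname{artanh}(\kappa/D)}{\operatorname{artanh}\{(\kappa+1)/D\}}. \tag{1}
$$
Let $\bar\gamma=\min(\gamma,1/2)$ and
$$
\varepsilon(M)=\begin{cases}M^{-1/2},&\gamma>1/2,\\ M^{-1/2}(\log M)^{d/2},&\gamma=1/2,\\ M^{-\gamma}(\log M)^{d(1-\gamma)-1/2},&\gamma<1/2.\end{cases}
$$
In (P), set $\rho_m=\varepsilon(m)$ and $M=m$. In (G), set
$$\rho_m=\varepsilon(m)^{\alpha/(\alpha+\bar\gamma)},\qquad h=\rho_m^{1/\alpha},\qquad M=mh.$$
In both models $\varepsilon(M)\asymp\rho_m$.

With $R=(r+r^{-1})/2$ and $B(t)=(1-r)(t-r)/(1+r^2)$, define
$$
W_t(s)=\begin{cases}\dfrac1{1+rt}\Big(R\,\dfrac{t+r}{1+rt}\Big)^s&\text{in (P)},\\[2ex]
\Big\{\dfrac{1+r}{(1+r^2)(1+t)}\Big\}^{1/2}\exp\Big\{\dfrac{NB(t)s^2}{2(1+t)}\Big\}&\text{in (G)}.\end{cases}
$$
Let $w_k(s)$ be the coefficient of $t^k$ in $W_t(s)$.

**Algorithm 1.**

1. Summarize the other treatments in the cluster. In (P), let $N_{ij}=\sum_{l\ne j}\exp\{(X_{il}-X_{ij})^T\beta\}$, which is at least $N$, and draw $S_{ij}\sim\text{Binomial}\{T_i-A_{ij},\min(1,N/N_{ij})\}$. In (G), let
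$$S_{ij}=\frac1\sigma\Big|\frac1{n-1}\sum_{l\ne j}(A_{il}-X_{il}^T\beta)-(A_{ij}-X_{ij}^T\beta)\Big|.$$
2. Let $K$ be the least positive integer with $MK^dr^{2K}\le1$, and put
$$w=(1+q)^d\sum_{k=0}^{K-1}(q/r)^kw_k.$$
3. In (P), let $I(a)=1(a=0)$. In (G), let $I(a)=\sqrt{2\pi}\,\sigma h^{-1}J(a/h)$, where $J$ is a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor$. Return
$$\hat\theta=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^nI(A_{ij})\,w(S_{ij})\,Y_{ij}.$$

Replacing $w$ by $(1+q)^dW_{q/r}$ gives ICPW, after averaging over the binomial draw in (P). Thus the method truncates a series for the ICPW weight, whereas trimming truncates its values.

### 3.2 Robustness of the Estimator

**Theorem 1 (Upper Bound).** *Run Algorithm 1 with $\kappa,\eta,\alpha$ given, and with nonrandom $\tilde\beta,\tilde\sigma$ in place of $\beta,\sigma$. Suppose $\delta=\|\tilde\beta-\beta\|+|\tilde\sigma-\sigma|\le m^{-1/4}$, omitting the second term in (P). For all large $m$,*
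$$\sup_{\mathcal P}E\{\hat\theta-\theta(0)\}^2\le C(\rho_m+\delta)^2.$$

Supplement B gives the proof.

*Remark 1.* If $\beta$ and $\sigma$ are estimated at the root-$m$ rate on a separate half of the clusters, the error remains $O_p(\rho_m)$. No outcome model is fitted, and the law of $U_i$ is not estimated.

## 4 Asymptotic Properties

### 4.1 Minimax Rate under Cluster-level Ignorability

**Theorem 2 (Lower Bound).** *In both (P) and (G), $\mathcal R_m(\mathcal P)\asymp\rho_m$. The lower bound already holds for one known law of $(\boldsymbol X_i,U_i)$, with nonrandom covariates and with $e^{U_i}$ exponential in (P) or $U_i$ normal in (G).*

Supplement C gives the proof.

*Remark 2.* Allowing arbitrary dependence between $U_i$ and the covariates therefore costs only a constant factor. The difficulty comes from the dependence between $U_i$ and the outcome.

### 4.2 Minimax Rate Conditional on the Sufficient Statistic

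For $g>0$, put $\bar g=\min(g,1/2)$. Define $\chi(g)=\bar g$ for counts and $\chi(g)=\alpha\bar g/(\alpha+\bar g)$ for doses, so that $\rho_m=m^{-\chi(\gamma)+o(1)}$. Let
$$
\gamma^*=\frac{\log\{(\kappa+\eta)/\eta\}}{\log\{(\kappa+\eta)/(\eta-1)\}}\ \text{ in (P)},\qquad
\gamma^*=\frac{n-1}{n}\cdot\frac\kappa{\kappa+1}\ \text{ in (G)}.
$$

**Theorem 3 (Cost of Conditioning).** *In both models the following hold.*

*(i) $\mathcal R_m(\mathcal P^*)=m^{-\chi(\gamma^*)+o(1)}$, and trimmed ICPW attains this rate.*

*(ii) Each of $\gamma<1/2$ and $\gamma^*<1/2$ is equivalent to*
$$\kappa(\eta-1)<\eta\ \text{ in (P)},\qquad\kappa(n-2)<n\ \text{ in (G)}.\tag{2}$$
*Under (2), $\gamma^*<\gamma<\kappa/(\kappa+1)$.*

*(iii) In (P) under (2), multiply the ICPW weights by any prespecified functions of $(\boldsymbol X_i,T_i)$ with values in $[0,1]$. The resulting estimator has worst-case error at least $cm^{-\gamma^*}$, even over $\mathcal P$.*

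Supplement D gives the proof.

*Remark 3.* When (2) fails, no method improves the exponent of trimmed ICPW. When (2) holds, no estimator attains the rate $\rho_m$ uniformly under Assumption 4\*. For Gaussian pairs, (2) holds for every $\kappa$. The value $\kappa/(\kappa+1)$ is what replaces $\gamma^*$ for trimmed weighting when $U_i$ is observed. Some values follow.

| Model | $\eta$ | $\kappa$ | $\gamma^*$ | $\gamma$ |
|---|---|---|---|---|
| (G) | 2 | 1 | 0.250 | 0.290 |
| (G) | 2 | 3 | 0.375 | 0.410 |
| (G) | 3 | 1 | 0.333 | 0.352 |
| (P) | 2 | 1 | 0.369 | 0.378 |

## 5 An Example with a Bounded Confounder

The gap does not require an unbounded confounder, and it can be much larger than in the table. Let $p$ be an even integer with $(1-1/n)^{p-1}<1/2$. Suppose there are no covariates, $|U_i|\le1$, and the doses are independent given $U_i=u$, with density
$$f(a\mid u)=e^{au-a^p}/\mathcal M(u),\qquad a\in\mathbb R,$$
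where $\mathcal M(u)$ is the normalizing constant. Again $T_i$ is sufficient and $\pi^*_{ij}$ is positive everywhere. Moreover, $f(0\mid u)$ is bounded away from zero. Keep Assumption 1 and the Hölder condition, and let $\mathcal Q$ and $\mathcal Q^*$ be the classes under Assumptions 4 and 4\*.

**Theorem 4.** *In this example,*
$$\mathcal R_m(\mathcal Q)\le m^{-\chi\{1/2-1/(2p)\}+o(1)},\qquad\mathcal R_m(\mathcal Q^*)\ge m^{-\chi\{(1-1/n)^{p-1}\}+o(1)}.$$

Supplement E gives the proof.

*Remark 4.* For $n=2$ and $p=4$, the arguments of $\chi$ are $3/8$ and $1/8$. For any fixed $n$, as $p\to\infty$, the first exponent tends to the randomized-dose value $\alpha/(2\alpha+1)$ and the second tends to zero.

## 6 Discussion

Under Assumption 4, the regression of a potential outcome on $(\boldsymbol X_i,T_i)$ is a posterior mean over $U_i$. It can therefore be extrapolated to totals at which the target treatment is rare. Assumption 4\* discards this restriction. Theorems 1–3 measure what the restriction is worth in two standard models.

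The results have several limits. They do not cover binary treatments or positive levels of a count, where conditional positivity fails. The estimator needs $\kappa$, $\eta$ and $\alpha$, and we have not studied adaptation, confidence intervals or finite-sample performance. In (G), further smoothness of the outcome regression given $U_i$ would define a smaller class, whose rate may be faster.

# Supplementary Materials

We drop the cluster index and take $m$ large.

## A Two Lemmas

Let $\ell_k(y)=e^{-y/2}L_k^{(d-1)}(y)$, where $L_k^{(d-1)}$ is the Laguerre polynomial. Put
$$\phi_k(x)=(-1)^k\ell_k(2Dx),\qquad b_k=\frac{\Gamma(k+d)}{\Gamma(d)\,k!}\asymp(k+1)^{d-1}.$$
The classical identities (Szegő, 1975, Section 5.1) give
$$\sum_{k\ge0}\phi_k(x)u^k=(1+u)^{-d}\exp\Big\{-D\frac{1-u}{1+u}x\Big\},\qquad|u|<1,\tag{3}$$
$$\int_0^\infty\ell_k\ell_l\,y^{d-1}dy=\Gamma(d)b_k1(k=l),\qquad(y^d\ell_k')'+y^{d-1}\Big(k+\frac d2-\frac y4\Big)\ell_k=0,\tag{4}$$
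$$2x\phi_k'=(k+d-1)\phi_{k-1}-d\phi_k-(k+1)\phi_{k+1}.\tag{5}$$
For $d=1$ we also have $|\ell_k|\le1$ (Szegő, 1975, (7.21.3)). Cauchy's estimate on $|u|=1/2$, and the choice $u=q$ in (3), give
$$|\ell_k(y)|\le2^{k+1}e^{-y/6},\qquad e^{-\kappa x}=(1+q)^d\sum_{k\ge0}q^k\phi_k(x).\tag{6}$$

Call a measure $G$ on $[0,\infty)$ *admissible* if $G[x,\infty)\le C(1+x)^{d-1}e^{-\kappa x}$ for all $x$. The law of $Z_j$ is admissible by Assumption 3.

**Lemma 1.** *For $k\ge1$ and admissible $G$,*
$$|x\phi_k'(x)|\le C\sqrt k\,e^{-cx/k},\qquad\int|\phi_k(x)|e^{\kappa x}\,dG\le Ck^{d-1/2}.$$

*Proof.* For $y\ge12k$, (6) bounds $|\ell_k|$ and $|\ell_{k\pm1}|$ by $4e^{-y/12}$. For smaller $y$ we use an energy argument of Sonin's type. Put
$$\Phi=y^d\ell_k',\qquad H=y^{2d-1}(k+d/2-y/4),\qquad\mathcal E=\Phi^2+H\ell_k^2.$$
By (4), $\mathcal E'=H'\ell_k^2\ge-(d/2)y^{2d-1}\ell_k^2$. Since $\mathcal E(\infty)=0$,
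$$\mathcal E\le\int_0^\infty y^{2d-1}\ell_k^2\,dy\le(12k)^d\Gamma(d)b_k+C\le Ck^{2d-1}.$$
The function $\Phi$ vanishes at $0$ and $\infty$. Where $\Phi^2$ is largest we have $\Phi'=0$, so $H\ell_k^2=0$ by (4). Hence $\Phi^2\le Ck^{2d-1}$ everywhere. We obtain
$$|\ell_k'(y)|\le Ck^{d-1/2}y^{-d}\quad(y>0),\qquad|\ell_k(y)|\le Ck^{d-1}y^{1/2-d}\quad(0<y\le2k).\tag{7}$$
The first claim follows from (7) for $y\le12k$, and from (5) and the exponential bound for $y\ge12k$.

By admissibility, the integral in the second claim is at most
$$C\sum_{j\ge0}(1+j)^{d-1}\sup_{[j,j+1]}|\ell_k|.$$
The terms $j=0$ and $j\ge12k$ contribute at most $C$. For $1\le j<2k$, each term is at most $Ck^{d-1}j^{-1/2}$. For $2k\le j<12k$, (7) bounds the supremum by $\int_j^{j+1}|\ell_k|+Ck^{-1/2}$. By Cauchy–Schwarz and (4), these last terms sum to at most $C(k^db_k)^{1/2}+Ck^{d-1/2}$. Every contribution is $O(k^{d-1/2})$. ∎

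Let $Q_x$ be the Poisson$(Nx)$ law in (P), and the law of $|\mathcal N(\sqrt{2x},1/N)|$ in (G). Write $Q_xf=\int f\,dQ_x$. Let $\nu$ be the probability measure proportional to $\int e^{-x}Q_x\,dG_0(x)$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

The definitions give
$$R=\{(\kappa+\eta)/N\}^d,\qquad D=(\kappa+1)\frac{1+r^2}{1-r^2}.\tag{8}$$
In (P), $\nu(s)\propto R^{-2s}$. In (G), $\nu$ is the law of $|\mathcal N(0,\varsigma^2)|$, where
$$\varsigma^2=\frac1{\kappa+1}+\frac1N=\frac{1+r^2}{N(1-r)^2}.$$
In both cases $\nu$ has density proportional to $\exp(-c_*s^{1/d})$ for some $c_*>0$.

**Lemma 2.** *(a) $e^{-x}Q_xw_k=r^ke^{\kappa x}\phi_k(x)$.*

*(b) The $w_k$ form a complete orthogonal system in $L^2(\nu)$, with $\|w_k\|^2=c_0b_k$ for a constant $c_0>0$.*

*(c) If $G$ is admissible and $f\ge0$, then $\int e^{-x}Q_xf\,dG\le C\int f\,d\nu$.*

*Proof.* For complex $|t|<1$ we have $|(t+r)/(1+rt)|<1$. In (G),
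$$\varsigma^2\frac{NB(t)}{1+t}=\frac12\Big(1-\frac{1+r}{1-r}\cdot\frac{1-t}{1+t}\Big),\tag{9}$$
whose real part is below $1/2$. Hence in both models there is $c_1\in(0,c_*/2)$ with
$$|W_t(s)|\le C\exp(c_1s^{1/d}),\qquad|t|\le1/2.\tag{10}$$
This justifies taking Taylor coefficients under the integrals below.

(a) By (8),
$$\kappa+1-D\frac{1-rt}{1+rt}=\frac{2r(\kappa+1)}{1-r^2}\cdot\frac{t-r}{1+rt}.$$
In (P), $\kappa+1=N(R^2-1)$, so this equals $N\{R(t+r)/(1+rt)-1\}$. In (G), $\kappa+1=N(R-1)$ and $1+t-B=(1+r)(1+rt)/(1+r^2)$, so it equals $NB/(1+t-B)$. Now use
$$Q_xz^s=e^{Nx(z-1)}\ \text{ in (P)},\qquad Q_xe^{Nbs^2/2}=(1-b)^{-1/2}e^{Nbx/(1-b)}\ \text{ in (G)}.\tag{11}$$
In both cases the result is
$$F(t):=e^{-x}Q_xW_t=(1+rt)^{-d}\exp\Big\{\kappa x-D\frac{1-rt}{1+rt}x\Big\}.\tag{12}$$
Comparison with (3) proves (a).

(b) A geometric sum in (P), or a Gaussian integral using (9) in (G), gives
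$$\int W_tW_{t'}\,d\nu=c_0(1-tt')^{-d}.$$
This proves orthogonality and gives the norms. If $f$ is orthogonal to every $w_k$, then $\int f(s)\exp(bs^{1/d})\,d\nu=0$ for all $b$ in an open interval. Uniqueness of Laplace transforms gives $f=0$.

(c) The function $H(x)=e^{Nx}Q_xf$ is nondecreasing, being a positive mixture of the functions $x^s$ or $\cosh(Ns\sqrt{2x})$. Also $G[j,\infty)\le CG_0[j+1,j+2]$. Therefore
$$\int e^{-\eta x}H\,dG\le\sum_{j\ge0}e^{-\eta j}H(j+1)G[j,\infty)\le C\int e^{-\eta x}H\,dG_0.\qquad∎$$

## B Proof of Theorem 1

We have $K\asymp\log M$ and $MK^dr^{2K}\asymp1$. Since $q=r^{2\gamma}$, treating $q<r$, $q=r$ and $q>r$ separately gives
$$K^{d-1/2}q^K\le C\rho_m,\qquad\|w\|^2\asymp\sum_{k<K}b_k(q/r)^{2k}\le CM\rho_m^2.\tag{13}$$
When $q>r$, we have $K^{d-1/2}q^K\asymp\rho_m$.

Fix $j$ and a level $|a|\le h$, reading $h=0$ in (P). In (P), put $x=Z_j$. In (G), put $v=(X_j^T\beta+U-a)/\sigma$ and $x=v^2/2$. Then $|x-Z_j|\le Ch(1+Z_j)$. Given $(\boldsymbol X,U)$ and $A_j=a$, the law $\tilde Q$ of $S_j$ is
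$$\text{Poisson}\{Nx(1+\delta_1)\}\quad\text{or that of}\quad(1+\delta_2)\,|\mathcal N(v+\delta_1,1/N)|,$$
with $|\delta_1|,|\delta_2|\le C\delta$. We shall prove, uniformly in $a$, that
$$E(e^{-x}\tilde Qw^2)\le CM\rho_m^2,\qquad E|e^{-x}\tilde Qw-1|\le C(\rho_m+\delta).\tag{14}$$

These bounds suffice. In (G), Assumption 4 shows that the $j$th summand of $\hat\theta$ has mean
$$\frac{\tilde\sigma}\sigma\int h^{-1}J(a/h)\,E\big[e^{-x}\tilde Qw\cdot E\{Y_j(a)\mid\boldsymbol X,U\}\big]\,da.$$
After averaging over $j$, the bias is $O(\rho_m+\delta+h^\alpha)$. Each summand has second moment $O(M\rho_m^2/h)=O(m\rho_m^2)$, so independence of the clusters gives variance $O(\rho_m^2)$. Model (P) is the same without the integral over $a$.

*Step 1: extreme values.* Let $\tilde\nu$ be the joint measure $e^{-x}\tilde Q(ds)\,P(d\boldsymbol X,dU)$. For fixed $0<b<c_*$, (11) gives
$$e^{-x}Q_x\exp(bs^{1/d})=C_be^{\kappa_bx}.$$
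Here $\kappa_b<\kappa$, because the $G_0$-integral is a multiple of $\int\exp(bs^{1/d})d\nu<\infty$. Replacing $Q_x$ by $\tilde Q$ multiplies the expression by $\exp\{O(\delta)(1+x)\}$. Assumption 3 then yields $\int\exp(bs^{1/d})\,d\tilde\nu\le C$.

Consequently the set $\mathcal B=\{\max(Z_j,s)>\log^2m\}$ has $\tilde\nu$-measure at most $C\exp(-c\log^2m)$. By (10) and Cauchy's estimate, $|w(s)|\le m^C\exp(c_1s^{1/d})$. Since $2c_1<c_*$, Hölder's inequality gives
$$\int_{\mathcal B}(1+w^2)\,d\tilde\nu=O(1/m).$$

*Step 2: second moment.* On $\{Z_j\le\log^2m\}$ we have $|x-Z_j|\le1$. The law $G$ of $x$ restricted to this event is therefore admissible. Outside $\mathcal B$,
$$\log(d\tilde Q/dQ_x)=O\{\delta(1+x+s^2)\}=O(1).$$
Lemma 2(c), Step 1 and (13) give the first bound in (14).

*Step 3: bias at the true parameters.* By Lemma 2(a) and (6),
$$1-e^{-x}Q_xw=(1+q)^de^{\kappa x}\sum_{k\ge K}q^k\phi_k(x).$$
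Apply Lemma 1 with $G$, and use Step 1 with $\delta=0$ on the complementary event. This gives
$$E|e^{-x}Q_xw-1|\le CK^{d-1/2}q^K+O(1/m)\le C\rho_m.$$

*Step 4: parameter error.* For small $|t|$, let $\tilde F(t)=e^{-x}\tilde QW_t$. With $\tilde B=(1+\delta_2)^2B(t)$, (11) gives
$$\tilde F(t)=\begin{cases}F(t)\exp\Big\{\delta_1Nx\Big(R\dfrac{t+r}{1+rt}-1\Big)\Big\}&\text{in (P)},\\[2ex]e^{-x}\Big\{\dfrac{1+r}{(1+r^2)(1+t-\tilde B)}\Big\}^{1/2}\exp\Big\{\dfrac{N\tilde B(v+\delta_1)^2}{2(1+t-\tilde B)}\Big\}&\text{in (G)}.\end{cases}$$
Fix $t_1\in(q/r,1/r)$. The only zero of $1+t-B(t)$ is $-1/r$. Thus $\tilde F$ continues analytically to $|t|\le t_1$, and there $\tilde F=F\exp\{O(\delta)(1+x)\}$.

On this disc $\operatorname{Re}\{(1-rt)/(1+rt)\}$ is bounded below by a positive constant. By (12), $|\tilde F-F|\le C\delta e^{(\kappa-c)x}$. Cauchy's estimate gives
$$e^{-x}|\tilde Qw-Q_xw|\le C\delta e^{(\kappa-c)x}\sum_{k\ge0}\Big(\frac q{rt_1}\Big)^k.$$
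The expectation is $O(\delta)$. Together with Step 3, this completes (14). ∎

## C Proof of Theorem 2

*Two hypotheses.* Fix a law of $(\boldsymbol X,U)$. Let $\Psi(a)$ be a function of $(a,U)$ with $|\Psi|\le C$, and let $\xi$ be uniform on $[-1,1]$ and independent of everything else. For a small constant $\epsilon>0$, define two laws by
$$Y_1(a)=\operatorname{sign}\{\xi\pm\epsilon\Psi(a)\},\qquad Y_j(a)=0\quad(j\ge2).\tag{15}$$
Both satisfy Assumptions 1 and 4, and $\theta_\pm(a)=\pm\epsilon n^{-1}E\Psi(a)$. The law of $(\boldsymbol X,\boldsymbol A)$ is the same under both.

Put $\bar\Psi=E\{\Psi(A_1)\mid\boldsymbol X,\boldsymbol A\}$. The squared Hellinger distance for one cluster is
$$2E\{1-(1-\epsilon^2\bar\Psi^2)^{1/2}\}\le2\epsilon^2E\bar\Psi^2.$$
If this is at most $1/m$, Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) shows that every estimator has error at least $c|\theta_+(0)-\theta_-(0)|$ under one of the laws. It suffices to arrange
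$$E\bar\Psi^2\le C/m,\qquad|E\Psi(0)|\asymp\rho_m,\tag{16}$$
together with Assumption 3 and the Hölder condition.

*A perturbation that is hard to detect.* For bounded $\mu$, define the posterior mean
$$\bar\mu(s)=\frac{\int\mu(x)e^{-x}Q_x(s)\,dG_0}{\int e^{-x}Q_x(s)\,dG_0},$$
where $Q_x(s)$ is the mass function or density. By Lemma 2(a), $\int\bar\mu w_k\,d\nu$ is a fixed multiple of $r^k\int\mu\phi_kx^{d-1}dx$. Hence (4), (6) and Lemma 2(b) give constants $c_2,c_3>0$ with
$$\bar\phi_k=c_2r^kw_k,\qquad\int\phi_k\,dG_0=c_3b_kq^k.\tag{17}$$
We construct $\mu$ such that
$$|\mu(x)|\le Ce^{-cx/\log M},\qquad\|\bar\mu\|^2\le C/M,\qquad\int\mu\,dG_0\asymp\rho_m.\tag{18}$$

If $q>r$, take $\mu=K^{-1/2}x\phi_K'$. Lemma 1 gives the first property. By (5) and (17), $\|\bar\mu\|^2\le CKb_Kr^{2K}\le C/M$, and
$$\int\mu\,dG_0=\frac{c_3b_Kq^{K-1}}{2\sqrt K}\{K-dq-(K+d)q^2\}\asymp K^{d-1/2}q^K\asymp\rho_m.$$

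If $q\le r$, take
$$\mu=(MK_0^d)^{-1/2}\sum_{k<K_0}r^{-k}\phi_k,$$
with $K_0=1$ when $q<r$ and $K_0=\lfloor\log M/\{2\log(2/r)\}\rfloor$ when $q=r$. By (6), $|\mu(x)|\le Ce^{-Dx/3}$. The other two properties follow from (17) and $\sum_{k<K_0}b_k\asymp K_0^d$.

*Model (P).* Let $X_1$ maximize $x^T\beta$ over $\mathcal X$, let the other covariates minimize it, and let $Z_1\sim G_0$. Since $Z_j\le Z_1$, Assumption 3 holds. Given $Z_1=x$, the total $T-A_1$ has law $Q_x$. Take $\Psi(a)=1(a=0)\mu(Z_1)$. Then $\bar\Psi=1(A_1=0)\bar\mu(T)$, and (16) follows from (18).

*Model (G).* Give all units the same nonrandom covariates. Let $V=(X_1^T\beta+U)/\sigma$ have the $\mathcal N(0,1/\kappa)$ density $g$, so that Assumption 3 holds. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le\psi(0)=1$. With $v=V-a/\sigma$, take
$$\Psi(a)=\psi(a/h)\,\mu(v^2/2)\,\frac{g(v)}{g(v+a/\sigma)}.$$
By (18), $|\Psi|\le C\exp(Ch|v|-cv^2/\log M)\le C$, because $h^2\log M\to0$. Also
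$$E\Psi(a)=\psi(a/h)\int\mu\,dG_0.$$
Since $\rho_m=h^\alpha$, the curves $\theta_\pm$ lie in the Hölder ball when $\epsilon$ is small.

Let $S^\circ=\{(T-A_1)/(n-1)-A_1\}/\sigma$. The pair $(A_1,S^\circ)$ is sufficient for $V$. It has the fixed nondegenerate normal density
$$f(a,s)\propto\int e^{-v^2/2-N(s-v)^2/2}g(v+a/\sigma)\,dv.$$
Bayes' formula and the symmetry $(s,v)\mapsto(-s,-v)$ give, at $(A_1,S^\circ)=(a,s)$,
$$\bar\Psi=\psi(a/h)\,\bar\mu(|s|)\,f(0,s)/f(a,s).$$
The density ratio is bounded for $|a|\le h$ and $|s|\le1/h$, and $|\bar\Psi|\le C$ everywhere. Thus
$$E\bar\Psi^2\le Ch\|\bar\mu\|^2+CP(|S^\circ|>1/h)\le C/m.$$
This proves (16). Theorem 1 with $\delta=0$ gives the matching upper bound. ∎

## D Proof of Theorem 3

*(i), upper bound.* Put $\kappa^*=\gamma^*/(1-\gamma^*)$ and fix $0<b<\min(\kappa^*,1)$. In (P), $\pi_j^*(0)=(1-u)^T$ with $u=1/(1+N_j)\le1/\eta$, and
$$E\{\pi_j^*(0)^{-b}\mid\boldsymbol X,U\}=\exp\Big\{Z_j\frac{(1-u)^{-b}-1}u\Big\}.$$
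The coefficient of $Z_j$ increases with $u$. At $u=1/\eta$ it is below $\kappa$, because $b<\kappa^*$.

In (G), take $v$ and $x$ as in Supplement B. Then $\pi_j^*(a)\propto\exp\{-n\bar v^2/(2n-2)\}$, where $\bar v\sim\mathcal N(v,1/n)$ given $(\boldsymbol X,U)$. The conditional moment is therefore $C_b\exp\{bnx/(n-1-b)\}$, and the coefficient of $x$ is again below $\kappa$.

In both models $E\{\pi_j^*(a)^{-b}\}\le C_b$ for $|a|\le h$. Use ICPW, with the kernel $J$ in (G), and discard units with $\pi_j^*(A_j)<\tau$. The trimming bias is $O(\tau^b)$ and the variance is $O(\tau^{b-1}/M)$. Taking $\tau=M^{-1/(1+b)}$ gives error $O(M^{-b/(1+b)})$, plus $O(h^\alpha)$ in (G). Optimize $h$, with $M=mh$, and let $b\uparrow\min(\kappa^*,1)$.

*(i), lower bound.* If $\gamma^*\ge1/2$, use Theorem 2 and $\mathcal P\subset\mathcal P^*$. Otherwise take the laws of $(\boldsymbol X,U)$ from Supplement C. In (G), reset $h=m^{-\gamma^*/(\alpha+\gamma^*)}$ and $M=mh$, so that $h^\alpha=M^{-\gamma^*}$. Choose $t_0$ with $P(T\ge t_0\mid|A_1|\le h)\asymp1/M$.

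In (P), $T$ is geometric with ratio $\eta/(\kappa+\eta)$. Given $A_1=0$, it is geometric with ratio $N/(\kappa+\eta)$. Hence $P(T\ge t_0)\asymp m^{-\gamma^*}$.

In (G), $T/\sigma$ is centered normal with variance $n(n+\kappa)/\kappa$. Given $A_1=a$, it has mean $O(h)$ and variance $(n-1)(n+\kappa)/(\kappa+1)$. The ratio of the second variance to the first is $\gamma^*$, so $P(T\ge t_0)=M^{-\gamma^*+o(1)}$.

Apply (15) with
$$\Psi(a)=1(a=0)1(T\ge t_0)\quad\text{or}\quad\Psi(a)=\psi(a/h)1(T\ge t_0)\min\Big\{1,\frac{h^\alpha}{P(T\ge t_0)}\Big\}.\tag{19}$$
The potential outcomes now depend only on $(T,\xi)$, so both laws belong to $\mathcal P^*$. We have $E\bar\Psi^2\le C/m$ and $E\Psi(0)=m^{-\chi(\gamma^*)+o(1)}$, as required.

*(ii).* Put $z=(\kappa+1)/D$ and $\lambda=(\kappa+1)/(\kappa+\eta)$, so that $1-z^2=(1-\lambda)^{1/d}$. Hold these fixed, and for $u\in[0,1]$ define
$$f(u)=\frac{\operatorname{artanh}(zu)}{\operatorname{artanh}z},\qquad f^*(u)=\frac{\log(1-\lambda u)}{\log(1-\lambda)}\ \text{ in (P)},\qquad f^*(u)=\frac{(1-\lambda)u}{1-\lambda u}\ \text{ in (G)}.$$
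At $u=\kappa/(\kappa+1)$ these equal $\gamma$ and $\gamma^*$. Both functions are increasing. Both take the values $0,1/2,1$ at $0,u_0,1$, where $u_0=1/(1+\sqrt{1-z^2})$. Thus $\gamma<1/2$ if and only if $\gamma^*<1/2$, and the latter inequality rearranges to (2).

The derivative of $f-f^*$ has the sign of $C(1-\lambda u)^{1/d}-(1-z^2u^2)$, which is a strictly convex quadratic. By Rolle's theorem it has one root in $(0,u_0)$ and one in $(u_0,1)$. So on $(0,u_0)$ the difference $f-f^*$ rises from zero and then falls back to zero, and is positive. Strict convexity of $f$ gives $f(u)<u$.

*(iii).* Use the same law of $(\boldsymbol X,U)$, let $\zeta$ be the multiplier for unit 1, and set the other outcomes to zero. If $Y_1\equiv1$, the absolute bias is at least $n^{-1}E\{(1-\zeta)1(T\ge t_0)\}$. If $Y_1$ is an independent random sign, Cauchy–Schwarz bounds the variance from below:
$$\frac{E\{\zeta^2/\pi_1^*(0)\}}{mn^2}\ge\frac{[E\{\zeta1(T\ge t_0)\}]^2}{mn^2P(A_1=0,T\ge t_0)}\ge c\,[E\{\zeta1(T\ge t_0)\}]^2.$$
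One of the two errors is therefore at least $cP(T\ge t_0)\asymp m^{-\gamma^*}$. ∎

## E Proof of Theorem 4

*Upper bound.* Let $M=mh$, and let $K$ be the least integer with $K!\ge\sqrt M$. Then $K^K=M^{1/2+o(1)}$ and $C^K=M^{o(1)}$.

For $|a|\le1$, let $\Lambda_a$ be the image of the measure $\exp(a^p-b_1^p-b_2^p)\,db_1db_2$ under $b=b_1+b_2-a$. It satisfies
$$\int e^{bu}\,d\Lambda_a=e^{a^p-au}\mathcal M(u)^2,\qquad\int(1+|b|)^Ke^{|b|}\,d\Lambda_a\le C^KK^{K/p}.$$
Let $P_k$ be the Legendre polynomials, which obey $|P_k(b)|\le(2+2|b|)^k$. Define
$$H_a=\sum_{k<K}\Big(k+\frac12\Big)\Big(\int P_k\,d\Lambda_a\Big)P_k.$$
On $[-1,1]$ we have $|H_a|\le C^KK^{K/p}$. The measure $H_a(b)\,db$ on $[-1,1]$ has the same moments as $\Lambda_a$ up to order $K-1$.

Put $w(a,b)=H_a(b)e^{b^p}1(|b|\le1)$. For $l\ne j$ and $|u|\le1$, Taylor's theorem for $e^{bu}$ gives
$$\big|f(a\mid u)E\{w(a,A_l)\mid U=u\}-1\big|=\frac{e^{au-a^p}}{\mathcal M(u)^2}\Big|\int_{-1}^1e^{bu}H_a\,db-\int e^{bu}d\Lambda_a\Big|\le\frac{C^KK^{K/p}}{K!}.$$
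Assign to each unit $j$ another unit $l$ of its cluster, and average $h^{-1}J(A_j/h)w(A_j,A_l)Y_j$ over the sample. As in Supplement B, the error is at most
$$Ch^\alpha+C^KK^{K/p}\big(1/K!+M^{-1/2}\big)=Ch^\alpha+M^{-1/2+1/(2p)+o(1)}.$$
Optimizing $h$ proves the first claim.

*Lower bound.* Take $U=0$. Requiring every dose to lie in $[t/n,t/n+1]$ gives
$$P(T\ge t)\ge\exp\{-(1+o(1))n^{1-p}t^p\}.$$
If $|A_1|\le1$ and $T\ge t\ge1$, convexity gives $\sum_{j\ge2}A_j^p\ge(n-1)^{1-p}(t-1)^p$. This sum is independent of $A_1$ and has a gamma law with rate one. Hence
$$P(T\ge t\mid|A_1|\le h)\le\exp\{-(1+o(1))(n-1)^{1-p}t^p\}.$$
Put $g=(1-1/n)^{p-1}$, $h=m^{-g/(\alpha+g)}$ and $M=mh$. Choose $t_0$ so that the conditional probability equals $1/M$. Then $P(T\ge t_0)\ge M^{-g+o(1)}$.

The two laws defined by (15) and (19) lie in $\mathcal Q^*$. They satisfy $E\bar\Psi^2\le C/m$, and their estimands differ by $m^{-\chi(g)+o(1)}$. The two-point bound proves the second claim. ∎
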